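\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,mdframed,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\hub}{hub}
\DeclareMathOperator{\Err}{Err}

\begin{document}
\title{Divergence and Repair of Fixed-Seed\\ Federated Zeroth-Order Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated zeroth-order optimization (FedZOO) keeps its messages and its unlearning state small by reusing a fixed pool of $K$ random seeds. With fresh seeds, the expected update is the gradient of a smoothed objective. We show that reuse destroys this property. A kink in the loss pushes the model sideways, with a force that does not vanish with the perturbation scale $\mu$. For all small step sizes, \textsc{FedZOO-S} can therefore drive a convex, Lipschitz, coercive loss to $+\infty$, even from its minimizer. We determine the resulting error up to logarithmic factors. For convex losses of $r\lesssim K$ variables and initial distance $D$, reuse costs $GD\sqrt{r/K}$ if the loss is $G$-Lipschitz and $L\mu Dr/\sqrt K$ if it is $L$-smooth. In the Lipschitz case, the pool must thus be as large as the total number of steps of a method that never reuses a seed. No finite pool spanning two or more dimensions avoids divergence, and strongly convex $\ell_1$-regularized losses can make the mean dynamics follow an arbitrary smooth vector field. Finally, a private jitter of the query points restores an exact gradient structure. It needs no additional loss evaluations or communication, reaches every accuracy with $O(r)$ seeds, and preserves exact unlearning.
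\end{abstract}

\begin{IEEEkeywords}
Federated Learning, Zeroth-Order Optimization, Seed Reuse, Nonsmooth Optimization, Exact Unlearning
\end{IEEEkeywords}

\section{Introduction}

Federated zeroth-order optimization (FedZOO) trains a model from loss evaluations alone. If all clients draw their perturbations from one pool of $K$ shared seeds~\cite{qin}, the model is described by $K$ scalars, however large it is and however long training lasts. Yin et al.~\cite{yin} use this representation to obtain exact unlearning with little communication. Their convergence analysis assumes smooth losses and bounds the error of each central difference by a worst-case Taylor remainder.

A method that draws a fresh Gaussian seed in every step needs neither device. Its expected update is exactly the gradient of a smoothed objective~\cite{ns}, so the kinks of hinge losses, $\ell_1$ penalties and ReLU networks are averaged out. This identity rests on rotation invariance, which a finite pool does not have.

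Two seeds already show what can go wrong. Take the coordinate directions of $\R^2$, perturbation scale $\mu$, and the convex loss
\[
f(w)=|2w_1+w_2|-0.8\,w_1-0.5\,w_2 .
\]
On the line $2w_1+w_2=0.7\mu$, the two central differences equal $-0.1$ and $0.2$. A descent step of size $\eta$ moves the model by $\eta(0.1,-0.2)$. It stays on the line and \emph{increases} $f$ by $0.02\eta$. This continues forever, and the rate does not depend on $\mu$. The example is tailored to its two directions, which raises the following question.

\begin{mdframed}
\emph{When a random pool of seeds is reused, does training still descend on some objective, and how many seeds does it take to control the part of the update that does not?}
\end{mdframed}

We split the expected update into a preconditioned gradient and a remainder, which we call the \emph{thrust}, and we determine how much harm the thrust can do. Our results are the following.

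\begin{enumerate}[leftmargin=*,label=(\arabic*)]
\item We give a convex Lipschitz loss, chosen independently of the Gaussian pool and of $\mu$, on which the learner \textsc{FedZOO-S} of~\cite{yin} diverges. This holds for all small step sizes, for all batch sizes and numbers of clients and local steps, and also when $\mu$ decreases to zero during training.
\item We prove upper and lower bounds on the error caused by reuse that match up to logarithms, for both Lipschitz and smooth convex losses. For smooth losses, the thrust is smaller than the bias bound of~\cite{yin} by a factor of about $\sqrt K$, and this factor is optimal.
\item We show that no finite pool spanning two or more dimensions is safe. Among isotropic equal-norm pools of polynomial size, none has a smaller order of worst-case error than $\sqrt{r/K}$. We also show that strongly convex losses can produce arbitrary mean dynamics, including limit cycles and chaos.
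\item We remove the thrust exactly, for every pool, by changing only the points at which clients evaluate the loss. The number of seeds needed for accuracy $\epsilon$ on Lipschitz convex losses falls from order $r/\epsilon^2$ to order $r$, and exact unlearning is retained.
\end{enumerate}

\section{Related Work}

\subsection{Seed-Based Zeroth-Order Optimization}

With fresh directions, two-point methods minimize a $G$-Lipschitz convex function of $r$ variables, from distance $D$ and to accuracy $\epsilon$, in $O(rG^2D^2/\epsilon^2)$ steps~\cite{shamir}; see also~\cite{duchi,ns}. DeComFL~\cite{li} communicates fresh seeds. FedKSeed~\cite{qin} introduced the finite pool, and Yin et al.~\cite{yin} combine it with the stability-based unlearning of Ullah et al.~\cite{ullah}. For smooth objectives whose gradients lie in a fixed $r$-dimensional subspace, they show that $O(r)$ seeds suffice, up to a finite-difference bias.

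Two recent works find other failure modes. Peng et al.~\cite{peng} note that fixing the seeds makes a method deterministic, and prove query lower bounds for nonconvex functions chosen after the seeds. Song et al.~\cite{song} study instability at large step sizes. In our main lower bounds the loss is convex, it is chosen before the seeds, and the step size is arbitrarily small.

\subsection{Finite Differences at Kinks}

Descent with coordinate differences goes back to Kiefer and Wolfowitz~\cite{kw} and Blum~\cite{blum}. It has long been known that such differences need not approximate a subgradient, and that direct search with finitely many directions can stall at a kink~\cite{kolda}. In piecewise-smooth dynamics, nonlinear regularization of a discontinuity is known to change the motion along it~\cite{jeffrey}. We are not aware of earlier results that quantify this effect for a random pool, or that derive divergence or arbitrary dynamics from it on convex losses.

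Random displacement of the query points is a classical remedy, due to Gupal~\cite{gupal}; see also~\cite{enw,duchi}. The identity behind our repair is a form of the weak derivative of a Gaussian mean~\cite{pflug}, and we claim only its use for seed-encoded training. Our bound for designed pools follows the moment argument of Welch~\cite{welch} and the harmonic-analysis approach of Bourgain, Lindenstrauss and Milman to zonotopes~\cite{blm}.

\section{Preliminaries}

\subsection{Fixed-Seed Federated Zeroth-Order Optimization}

Client $i\in[M]$ has objective $f^{(i)}$, the average of a loss $\ell(w;\omega)$ over its finitely many samples $\omega$. The global objective is $f=\frac1M\sum_i f^{(i)}$. Unless stated otherwise, the pool $Z=[z_1,\dots,z_K]$ has independent $\mathcal N(0,I_d)$ columns and is drawn once. For a function $F$, write
\[
g_F(w,z)=\frac{F(w+\mu z)-F(w-\mu z)}{2\mu}.
\]
In a local step of \textsc{FedZOO-S}~\cite{yin}, a client draws $b$ samples and, for each of them, $q$ uniformly random seeds from the pool. It then sets
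\begin{equation}\label{eq:step}
w^+=w-\frac{\eta}{bq}\sum_{(\omega,z)}g_{\ell(\cdot;\omega)}(w,z)\,z .
\end{equation}
In round $j$, each of $m$ uniformly sampled clients takes $E$ local steps from $w^{j-1}$, and $w^j$ is the average of their results. Only the accumulated coefficient of each seed is transmitted. The variant \textsc{FedZOO-NS} clips the coefficients and adds Gaussian noise to them. The corresponding unlearning procedures are \textsc{FedZOUL-S} and \textsc{FedZOUL-NS}.

We say that the losses have \emph{$r$ variables} if they depend on $w$ only through its projection onto an $r$-dimensional subspace fixed before the pool is drawn. The case $r=d$ is allowed. The projected iterates follow~\eqref{eq:step} with the projected seeds, which are standard Gaussian in $\R^r$. We therefore carry out the analysis in $\R^r$.

\subsection{Mean Flow and Error Floor}

For small $\eta$, the algorithm follows the \emph{mean flow} $\dot w=-V(w)$, where
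\[
V(w)=\frac1K\sum_{k=1}^K g_f(w,z_k)\,z_k .
\]
Let $f_\mu(w)=\Ex f(w+\mu z)$ for $z\sim\mathcal N(0,I)$. Fresh seeds satisfy $\Ex[g_f(w,z)z]=\nabla f_\mu(w)$~\cite{ns}. For a fixed pool, we define the thrust $\zeta$ by
\begin{equation}\label{eq:thrust}
V=\Sigma\nabla f_\mu+\zeta,\qquad \Sigma=\frac1K\sum_{k=1}^K z_kz_k^\top .
\end{equation}
The first term alone would never increase $f_\mu$.

For convex $f$, let $w^\star$ be a minimizer, let $f^\star=f(w^\star)$, and assume $\|w^0-w^\star\|\le D$. The \emph{error floor}
\[
\Err=\limsup_{\eta\to0}\ \inf_{j\ge0}\ \Ex[f(w^j)\mid Z]-f^\star
\]
is the best accuracy available from small steps and an ideal stopping round. The notation $\tilde O$ hides powers of $\log(KD/\mu)$, and $\clip_t$ is the projection onto $[-t,t]$.

\section{Our Method}\label{sec:method}

The seed representation restricts the directions in which the model moves. It does not restrict the points at which a client evaluates the loss. We use this freedom to restore rotation invariance.

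\textbf{Learning.} For each of its local steps, a client has a private \emph{jitter} $(u,\chi)$. Here $u\sim\mathcal N(0,I_d)$, and $\chi$ is the length of an independent standard Gaussian vector in $\R^3$. Jitters are independent of each other and of everything else. For a seed $z\in\R^d$ with $\hat z=z/\|z\|$, the client replaces the coefficient in~\eqref{eq:step} by
\begin{equation}\label{eq:jitter}
\tilde g=\|z\|\,
\frac{\ell(\tilde w+\mu\chi\hat z;\omega)-\ell(\tilde w-\mu\chi\hat z;\omega)}{2\mu\chi},
\qquad
\tilde w=w+\mu\bigl(u-\ip{u}{\hat z}\hat z\bigr).
\end{equation}
This still takes two loss evaluations. The model still moves along $z$, so the jitter is never transmitted.

\textbf{Exact unlearning.} The jitters are indexed by client, round and local step, and are fixed before training in the same way as the pool. In an implementation, one private seed per client generates all of them. \textsc{FedZOUL-S} and \textsc{FedZOUL-NS} run as before, and a replayed step uses the jitter of its index.

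\section{Theoretical Analysis}

This section describes the results and the reasons behind them. Formal statements and proofs appear in the Appendix.

\subsection{Divergence and the Error Floor}

Write $w=(s,x)\in\R\times\R^{r-1}$ and $z_k=(y_k,\xi_k)$, and consider
\begin{equation}\label{eq:kink}
f(s,x)=|s|-\tfrac12 s+\gamma\|x\|.
\end{equation}
The coordinate $s$ settles where its mean update vanishes, at a distance of order $\mu$ from the kink. At that position the central difference is a \emph{nonlinear} function of $y_k$. It is uncorrelated with $y_k$, but it has constant size. Every seed thus keeps receiving a nonzero coefficient, and these coefficients push $x$ along a fixed combination of the $\xi_k$ of length about $\sqrt{r/K}$. Fresh seeds would average this push away. With reused seeds it persists, and it overcomes any slope $\gamma\ll\sqrt{r/K}$.

Theorem~\ref{thm:kink} proves this for the stochastic algorithm whenever $\eta G\lesssim\mu/\log K$. Theorem~\ref{thm:smooth} builds a smooth counterpart, and Theorem~\ref{thm:upper} bounds the thrust of every convex loss in the two classes. Let $\Lambda=G$ for $G$-Lipschitz losses and $\Lambda=L\mu\sqrt r$ for $L$-smooth losses. When $K\gtrsim r\log(KD/\mu)$ and $\mu\sqrt r\lesssim D$, the worst-case floor satisfies
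\begin{equation}\label{eq:main}
\Omega\Bigl(\Lambda D\sqrt{r/K}\Bigr)\ \le\ \Err\ \le\
\tilde O\Bigl(\Lambda D\sqrt{r/K}+\Lambda\mu\sqrt r\Bigr),
\end{equation}
each bound holding with probability at least $0.9$ over the pool. The last term is the smoothing error, which fresh seeds also incur.

For Lipschitz losses and $\mu\asymp\epsilon/(G\sqrt r)$, accuracy $\epsilon$ therefore takes $K=\tilde\Theta(rG^2D^2/\epsilon^2)$ seeds. This is the total number of steps of a fresh-seed method, so reuse saves nothing in the small-step regime. When $K\le d$, as in practice, we may take $r$ proportional to $K$, and the floor is the trivial $\Omega(GD)$. The cause is not a small seed span, since in our examples the span contains a minimizer.

For smooth losses, the bias bound of~\cite{yin} is of order $L\mu r$ when applied in $\R^r$, whereas the thrust is $\tilde O(L\mu r/\sqrt K)$. The floor is nevertheless of first order in $\mu$. With fresh seeds it is of second order.

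\subsection{Other Pools and Other Dynamics}

One might hope that orthogonal directions or a spherical design would cancel the thrust. Theorem~\ref{thm:pools} shows that every finite pool spanning at least two dimensions diverges on some piecewise-linear convex loss. For isotropic equal-norm pools of size polynomial in $r$, the floor is again $\Omega(GD\sqrt{r/K})$.

The force along a kink depends on how hard the rest of the loss presses against it. A convex loss can make this pressure an arbitrary smooth function of the position along the kink. With $n$ kinks one can therefore steer $n$ coordinates at will. Theorem~\ref{thm:universal} realizes every smooth vector field in this way, as $\mu\to0$, on a strongly convex $\ell_1$-regularized loss. In particular, the mean flow can have several attractors and need not forget its starting point. Unlearning by continued descent~\cite{neel} relies on such forgetting, while replay does not. In Theorems~\ref{thm:pools} and~\ref{thm:universal}, the loss depends on the pool.

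\subsection{Convergence and Unlearning with Jitter}

With~\eqref{eq:jitter}, the expected update direction is exactly $\Sigma\nabla f_\mu$ for every pool, whether or not the loss is convex (Lemma~\ref{lem:jitter}). Relative to the smoothed losses, the finite-difference bias in the analysis of~\cite{yin} is thus zero. For convex $G$-Lipschitz losses, $K\gtrsim r$ and $R$ rounds, Theorem~\ref{thm:repair} gives error
\[
2GD\sqrt{\frac{K+E}{ER}}+G\mu\sqrt r .
\]
With $K=\Theta(r)$ and $E=O(r)$, this is the fresh-seed rate in the number $ER$ of steps. Proposition~\ref{prop:unlearn} shows that stability and exact unlearning carry over.

\section{Conclusion}

Reusing seeds adds a persistent force to zeroth-order training that can overpower the gradient of a convex loss. We determined its cost up to logarithms and removed it without additional communication. The lower bounds are worst-case statements about small steps. They do not cover $\mu\ll\eta G$, and we have not measured the effect in trained networks. The repair uses a shorter difference than the original method, so it needs more numerical precision, and it does not remove the bias caused by active clipping.

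\appendices
\section{Complete Theoretical Analysis}

Throughout, $c$, $C$ and $C_0$ are positive absolute constants, and the first two may change from line to line. We use three standard facts~\cite{vershynin,boucheron}.
\begin{enumerate}[label=(G\arabic*),leftmargin=*]
\item An $n\times K$ matrix with independent centered entries of bounded sub-Gaussian norm has operator norm at most $C(\sqrt n+\sqrt K)$ with probability at least $0.999$. If $K\ge C_0r$, then $\frac12I\preceq\Sigma\preceq2I$ with probability at least $0.999$.
\item A $\Lambda$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/(2\Lambda^2)}$.
\item If the pairs $(U_k,W_k)$ are i.i.d.\ and both entries have sub-Gaussian norm at most $1$, then $|\frac1K\sum_kU_kW_k-\Ex U_1W_1|\le C(\sqrt{t/K}+t/K)$ with probability at least $1-2e^{-t}$.
\end{enumerate}
By Cauchy--Schwarz, all real numbers $a_k$ satisfy
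\begin{equation}\label{eq:cs}
\Bigl\|\frac1K\sum_ka_kz_k\Bigr\|^2\le\|\Sigma\|\cdot\frac1K\sum_ka_k^2 .
\end{equation}
For $\psi(x)=\sqrt{\|x\|^2+\tau^2}$ with $\tau\ge0$, we have $g_\psi(0,\xi)=0$ and, for $x\ne0$,
\begin{equation}\label{eq:slope}
|g_\psi(x,\xi)|=\frac{2|\ip x\xi|}{\psi(x+\mu\xi)+\psi(x-\mu\xi)}\le\frac{|\ip x\xi|}{\|x\|}.
\end{equation}
If $\Sigma\preceq2I$, the coefficients of a term $\gamma\psi(x)$ thus have mean square at most $2\gamma^2$ over the pool. By~\eqref{eq:cs}, this term changes $V$ by at most $2\gamma$.

\subsection{Divergence on a Lipschitz Loss}

In all lower bounds, every sample of every client has the same loss $f$. We track a concave potential, so that server averaging can only increase it.

\begin{lemma}[Concave potentials]\label{lem:concave}
Fix the pool. Suppose $\Phi$ is concave and a local step from any $w$ satisfies $\Ex\Phi(w^+)\ge\Phi(w)+\eta\theta$. Then $\Ex[\Phi(w^j)\mid w^{j-1}]\ge\Phi(w^{j-1})+\eta E\theta$.
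\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:concave}]
Apply the hypothesis $E$ times on each participating client, and then apply Jensen's inequality to the average of their models.
\end{proof}

Write $w=(s,x)$ and $z_k=(y_k,\xi_k)$ with $s,y_k\in\R$, and put $\sigma=s/\mu$. For $0<p<1$, the central difference of $|s|-ps$ along $z_k$ is $h(\sigma,y_k)$, where
\[
h(\sigma,y)=\sgn(y)\clip_{|y|}(\sigma)-py .
\]
For $\sigma\ge0$ this equals $\clip_\sigma(y)-py$. The contribution of this term to $V$ has normal and tangential components
\[
N(\sigma)=\frac1K\sum_kh(\sigma,y_k)\,y_k,\qquad
T(\sigma)=\frac1K\sum_kh(\sigma,y_k)\,\xi_k .
\]
Neither function depends on $\mu$, and $N$ is nondecreasing.

\begin{lemma}[Potential for one kink]\label{lem:kink}
Suppose that a vector $v$ with $\|v\|\le1$, a number $\sigma_*$ and positive numbers $\kappa,\nu,\theta,B$ satisfy
\begin{enumerate}[label=(\alph*)]
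\item $N(\sigma_*+\kappa)\ge\nu$ and $N(\sigma_*-\kappa)\le-\nu$;
\item $-\ip v{T(\sigma)}\ge3\theta$ whenever $|\sigma-\sigma_*|\le2\kappa$;
\item $\|T(\sigma)\|\le B\theta$ for all $\sigma$.
\end{enumerate}
Put $H=(B+3)\theta/\nu$. Let $\Psi$ be the $C^1$ function that vanishes for $|\sigma-\sigma_*|\le\kappa$, has second derivative $H/\kappa$ for $\kappa<|\sigma-\sigma_*|<2\kappa$, and is affine on the two remaining rays. Then
\[
\Phi_\mu(s,x)=\ip vx-\mu\Psi(s/\mu)
\]
is concave, is $(1+H)$-Lipschitz, and is at most $\ip vx$. Moreover, for all $w$ and $w'=(s',x')$,
\begin{gather}
-\ip{\nabla\Phi_\mu(w)}{(N(\sigma),T(\sigma))}\ge3\theta,\label{eq:drift}\\
\Phi_\mu(w')\ge\Phi_\mu(w)+\ip{\nabla\Phi_\mu(w)}{w'-w}-\frac{H}{2\kappa\mu}(s'-s)^2.\label{eq:taylor}
\end{gather}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:kink}]
All claims except~\eqref{eq:drift} follow from $\Psi\ge0$, $|\Psi'|\le H$ and $0\le\Psi''\le H/\kappa$. The left side of~\eqref{eq:drift} is $\Psi'(\sigma)N(\sigma)-\ip v{T(\sigma)}$. By (a) and monotonicity, $\Psi'N\ge0$ everywhere, and $\Psi'N\ge H\nu=(B+3)\theta$ for $|\sigma-\sigma_*|\ge2\kappa$. Use (b) if $|\sigma-\sigma_*|\le2\kappa$, and (c) otherwise.
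\end{proof}

\begin{theorem}[Divergence with a Gaussian pool]\label{thm:kink}
Let $r\ge3$, $K\ge C_0r$ and $G,D>0$. There are a convex, coercive, $G$-Lipschitz loss $f$ and a point $w^0$ at distance $D$ from its minimizer, depending only on $r,K,G,D$, for which the following hold with probability at least $0.9$ over the pool, for all $m,E,b,q$.
\begin{enumerate}[label=(\roman*)]
\item If $\mu\le cD$ and $\eta\le c\mu/(G\log K)$, then \textsc{FedZOO-S} satisfies, for all $j\ge0$,
\begin{equation}\label{eq:lower}
\Ex[f(w^j)\mid Z]-f^\star\ge c\,GD\sqrt{\frac rK}+c\,G^2\,\frac rK\,\eta Ej .
\end{equation}
\item Let round $j$ use parameters $(\eta_j,\mu_j)$, where $\mu_j$ is nonincreasing, $\eta_j\le c\mu_j/(G\log K)$ and $\sum_j\eta_j=\infty$. Then $f(w^j)\to\infty$ almost surely, from every starting point.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:kink}]
Multiplying $f$ and dividing $\eta$ by the same number leaves the iterates unchanged, so assume $G=2$. Put $n=r-1$ and $\vartheta=\sqrt{n/K}$. Take $f$ from~\eqref{eq:kink} with $\gamma=c_1\vartheta$ for a small absolute constant $c_1$, and take $w^0=(0,x^0)$ with $\|x^0\|=D$. Let $\sigma_*$ be the median of $|y|$ for $y\sim\mathcal N(0,1)$. We first verify the hypotheses of Lemma~\ref{lem:kink} with $p=1/2$.

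Given the $y_k$, the vector $T(\sigma_*)$ is centered Gaussian with covariance $K^{-2}\sum_kh(\sigma_*,y_k)^2I_n$. By Chebyshev's inequality, $\frac1K\sum_kh(\sigma_*,y_k)^2$ is at least half of its positive mean with probability $0.99$. The direction $e=-T(\sigma_*)/\|T(\sigma_*)\|$ is uniform on the unit sphere of $\R^n$, and $n\ge2$. Hence there is an absolute constant $a\in(0,1)$ such that, with probability $0.97$,
\[
\|T(\sigma_*)\|\ge a\vartheta,\qquad \ip e{x^0/D}\ge-1+2a .
\]
On this event, $v=(e+x^0/D)/2$ satisfies
\begin{equation}\label{eq:v}
\ip v{x^0}\ge a\|x^0\|,\qquad -\ip v{T(\sigma_*)}\ge a^2\vartheta .
\end{equation}

Next, $\partial_\sigma h=\sgn(y)\mathbf 1\{|y|>|\sigma|\}$, so $\Ex\|T'(\sigma)\|^2=\vartheta^2\,\Pb(|y|>|\sigma|)$. Set $\kappa=a^2/1600$ and $\theta=a^2\vartheta/4$. The expected variation of $T$ is at most $4\kappa\vartheta$ on $[\sigma_*-2\kappa,\sigma_*+2\kappa]$ and at most $C\vartheta$ on $\R$. Also $\Ex\|T(\sigma_*)\|\le C\vartheta$. By Markov's inequality, with probability $0.98$ the first variation is at most $400\kappa\vartheta=\theta$ and $\sup_\sigma\|T(\sigma)\|\le C\vartheta$. Together with~\eqref{eq:v}, this gives (b), and (c) with an absolute $B$.

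For $\sigma\ge0$, Gaussian integration by parts gives $\Ex N(\sigma)=\Pb(|y|\le\sigma)-\frac12$, which is strictly increasing and vanishes at $\sigma_*$. If $C_0$ is large, Chebyshev's inequality gives (a), with an absolute $\nu$, with probability $0.99$. Finally, $\Sigma\preceq2I$ and $\max_ky_k^2\le C\log K$ hold with probability $0.99$. Fix a pool in the intersection of all these events. Then $H\le C\theta\le C$.

By~\eqref{eq:drift} and~\eqref{eq:slope},
\[
-\ip{\nabla\Phi_\mu}V\ge3\theta-2\gamma(1+H)\ge2\theta
\]
if $c_1$ is small. Jensen's inequality over the $bq$ pairs, together with $|h|\le\frac32|y|$, gives
\[
\Ex(s^+-s)^2\le\frac{\eta^2}K\sum_ky_k^2\,g_f(w,z_k)^2\le C\eta^2\log K .
\]
For $\eta\le c\mu/\log K$, inequality~\eqref{eq:taylor} now yields $\Ex\Phi_\mu(w^+)\ge\Phi_\mu(w)+\eta\theta$. For $\mu\le cD$ we have $\Phi_\mu(w^0)\ge aD-\mu H\ge aD/2$. Since $f^\star=0$ and $f\ge\gamma\|x\|\ge\gamma\Phi_\mu$, Lemma~\ref{lem:concave} proves (i).

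For (ii), note that $\partial_\mu\Phi_\mu=\sigma\Psi'(\sigma)-\Psi(\sigma)$ is bounded, because $\Psi$ is affine on both outer rays. The changes of $\mu_j$ therefore alter the potential by a bounded total amount. With $A_j=\sum_{i\le j}\eta_i$, we obtain
\[
\Phi_{\mu_j}(w^j)\ge E\theta A_j+\mathcal M_j-O(1),
\]
where $\mathcal M_j$ is a martingale with increments $O(\eta_j)$. The $\eta_j$ are bounded, so $\sum_j\eta_j^2/A_j^2<\infty$. Martingale convergence and Kronecker's lemma give $\mathcal M_j/A_j\to0$ almost surely, which proves (ii).
\end{proof}

Part (ii) includes the monotone Kiefer--Wolfowitz schedules, for which $\mu_j\to0$ and $\eta_j/\mu_j\to0$. If clipping is inactive, the noise of \textsc{FedZOO-NS} only adds $O(\eta^2)$ to $\Ex(s^+-s)^2$. Hence~\eqref{eq:lower} also holds for that learner when $\eta$ is small enough.

\subsection{Divergence on a Smooth Loss}

A smooth loss can be only slightly nonlinear in each coordinate at scale $\mu$. We therefore add up the effects of many coordinates.

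\begin{theorem}[Smooth lower bound]\label{thm:smooth}
Let $r\ge4$, $K\ge C_0r$, $L>0$ and $\mu\sqrt r\le D$. There are a convex $L$-smooth loss and a point $w^0$ within distance $D$ of a minimizer, depending only on $r,K,L,D,\mu$, with the following property. With probability at least $0.9$ over the pool, inequality~\eqref{eq:lower} holds with $G$ replaced by $L\mu\sqrt r$, for all sufficiently small $\eta$ and all $j,m,E,b,q$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Assume $L=2$. Put $n=\lfloor r/2\rfloor$, $\varepsilon=\sqrt{n/K}$ and $\vartheta=\varepsilon\sqrt n$. Write $w=(s,x)\in\R^n\times\R^n$, ignoring one coordinate if $r$ is odd. For small absolute constants $\beta$ and $c_1$, set $\gamma=c_1\mu\vartheta$ and
\[
f(s,x)=\mu^2\sum_{l=1}^n\phi(s_l/\mu)+\gamma\sqrt{\|x\|^2+\gamma^2},\qquad
\phi(t)=\frac{t^2}2+\beta\Bigl(\sin t-\frac t{\sqrt{\mathrm e}}\Bigr).
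\]
This loss is convex and $2$-smooth. Its minimizer has $x=0$ and $|s_l|\le2\beta\mu$. The point $w^0=(0,x^0)$ with $\|x^0\|=D/2$ is therefore within distance $D$ of it.

Let $Y,\Xi\in\R^{n\times K}$ be the two blocks of $Z$, put $\sigma=s/\mu$, and apply $\sin$ and $\cos$ entrywise. The $K$ central differences of the first term of $f$ form the vector
\[
\mu\bigl[Y^\top\sigma+\beta(\sin Y)^\top(\cos\sigma-\mathbf 1)+\beta u\bigr],\qquad
u_k=\sum_{l}\bigl(\sin Y_{lk}-Y_{lk}/\sqrt{\mathrm e}\bigr).
\]
Since $\Ex[y\sin y]=1/\sqrt{\mathrm e}$, we have $\Ex[Y_{lk}u_k]=0$. Also $\Ex u_k^2\ge cn$ and $\Ex u_k^4\le Cn^2$, so $\Ex\|Yu/K\|^2\le C\vartheta^2$. With probability $0.9$, the following all hold, with constants independent of $\beta$ and $c_1$:
\begin{gather*}
\tfrac12I\preceq\Sigma\preceq2I,\qquad \|\sin Y\|\le C\sqrt K,\qquad \|Yu\|\le C\vartheta K,\\
\|\Xi Y^\top\|+\|\Xi(\sin Y)^\top\|\le C\varepsilon K,\\
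\ip v{x^0}\ge a\|x^0\|\quad\text{and}\quad-\ip v{\Xi u/K}\ge a^2\vartheta\quad\text{for some $v$ with $\|v\|\le1$}.
\end{gather*}
The first line follows from (G1) and Markov's inequality. For the second, condition on $Y$: the restriction of $\Xi$ to a fixed subspace of dimension at most $n$ has norm at most $C\sqrt n$. For the third, Chebyshev's inequality gives $\|u\|^2\ge cnK$, and $\Xi u$ is an isotropic Gaussian vector given $Y$, so the argument for~\eqref{eq:v} applies.

Put $\theta=\beta a^2\mu\vartheta/4$, and choose first $\beta$ and then $c_1$ small. By $\|\cos\sigma-\mathbf 1\|\le\|\sigma\|$ and~\eqref{eq:slope}, the two blocks of $V$ satisfy
\[
\ip\sigma{V_s}\ge\mu\bigl(\tfrac14\|\sigma\|^2-\vartheta\|\sigma\|\bigr),\qquad
-\ip v{V_x}\ge3\theta-C\mu\varepsilon\|\sigma\| .
\]
Let $\Phi=\ip vx-\varepsilon\|s\|^2/(2\mu\vartheta)$ and $t=\|\sigma\|/\vartheta$. Then
\[
-\ip{\nabla\Phi}V\ge3\theta+\varepsilon\mu\vartheta\Bigl(\frac{t^2}4-Ct\Bigr)\ge2\theta+\frac{\varepsilon\mu\vartheta t^2}8,
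\]
where the last step holds because $\varepsilon$ is small when $C_0$ is large. The second-order change of $\Phi$ in a local step is $O(\eta^2(1+t^2))$ uniformly in $w$, with a constant that may depend on the pool and the loss. For small $\eta$, Lemma~\ref{lem:concave} therefore gives $\Ex\Phi(w^j)\ge aD/2+\eta Ej\theta$. Finally, $f-f^\star\ge\gamma(\Phi-\gamma)$ and $\gamma\le c_1D\le aD/4$, while $\gamma$ and $\theta$ are both of order $\mu\sqrt r\cdot\sqrt{r/K}$.
\end{proof}

\subsection{A Matching Upper Bound}

\begin{lemma}[Small steps follow the mean flow]\label{lem:track}
Fix the pool, $\mu$ and $t>0$, and suppose that every sample loss is Lipschitz or smooth. Let $w(\cdot)$ be the mean flow from $w^0$. Then $\Ex\|w^j-w(\eta Ej)\|^2=O(\eta)$ uniformly over $j\le t/(\eta E)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:track}]
Each of the finitely many coefficients $g_{\ell(\cdot;\omega)}(w,z_k)$ is Lipschitz in $w$. A step thus has length $O(\eta(1+\|w\|))$, and all iterates up to time $t$ stay in a bounded set independent of $\eta$. On this set, the increment of a round is $O(\eta)$ and has conditional mean $-\eta EV(w^{j-1})+O(\eta^2)$. The mean squared errors $a_j$ therefore satisfy $a_j\le(1+O(\eta))a_{j-1}+O(\eta^2)$ with $a_0=0$. Iterating over $O(1/\eta)$ rounds proves the claim.
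\end{proof}

\begin{theorem}[Size of the thrust]\label{thm:upper}
Let $f$ be convex, and suppose that all sample losses are $G$-Lipschitz or that all are $L$-smooth. Let $K\ge2$ and $\mu\le D$, and put $\bar z=\sqrt r+4\sqrt{\log K}$ and $\iota=\log(KD/\mu)$. Set $\bar\Lambda=G$ in the first case and $\bar\Lambda=L\mu\bar z$ in the second. If $K\ge C_0r\iota$, then with probability at least $0.9$,
\[
\sup_{\|w-w^\star\|\le2D}\|\zeta(w)\|\le\bar\zeta:=C\bar\Lambda\sqrt{\frac{r\iota}K}
\qquad\text{and}\qquad
\Err\le\bar\Lambda\mu\sqrt r+5D\bar\zeta .
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\varrho(w,z)=g_f(w,z)-\ip{\nabla f_\mu(w)}z$. Then $\zeta(w)=\frac1K\sum_k\varrho(w,z_k)z_k$ and $\Ex[\varrho(w,z)z]=0$. The function $\varrho$ is odd in $z$, and almost everywhere
\[
\|\nabla_z\varrho\|=\Bigl\|\frac{\nabla f(w+\mu z)+\nabla f(w-\mu z)}2-\nabla f_\mu(w)\Bigr\|
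\le2\bar\Lambda\max\{1,\|z\|/\bar z\}.
\]
Let $\Pi$ be the projection onto the ball of radius $\bar z$, and put $\tilde\varrho(w,z)=\varrho(w,\Pi z)$. This function is odd and $2\bar\Lambda$-Lipschitz in $z$, so its sub-Gaussian norm is at most $C\bar\Lambda$ by (G2). The same fact gives $\Pb(\|z\|>\bar z+t)\le K^{-8}e^{-t^2/2}$. Hence $\Pi z_k=z_k$ for all $k$ with probability at least $1-K^{-7}$, and
\[
\|\Ex[\tilde\varrho(w,z)z]\|\le\bigl(\Ex(\tilde\varrho-\varrho)^2\bigr)^{1/2}\le C\bar\Lambda/K .
\]

Take a $(\mu/K)$-net of the ball $\|w-w^\star\|\le2D$ and a $\frac12$-net of the unit sphere. They give at most $e^{Cr\iota}$ pairs $(w,v)$. Apply (G3) to $\tilde\varrho(w,z_k)\ip v{z_k}$ and take a union bound. With probability $0.95$, we obtain $\|\zeta(w)\|\le C\bar\Lambda\sqrt{r\iota/K}$ on the first net, as well as $\frac12I\preceq\Sigma\preceq2I$ and $\max_k\|z_k\|\le\bar z$. On this event, $g_f(\cdot,z_k)$ and $\nabla f_\mu$ are $(\bar\Lambda/\mu)$-Lipschitz. By~\eqref{eq:cs}, $\zeta$ is $(4\bar\Lambda/\mu)$-Lipschitz, which extends the bound to the whole ball.

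For the second claim, let $\mathcal D(w)=\frac12(w-w^\star)^\top\Sigma^{-1}(w-w^\star)$. Then $\mathcal D(w^0)\le D^2$, and $\mathcal D(w)\le D^2$ implies $\|w-w^\star\|\le2D$. The function $f_\mu$ is convex and satisfies $f\le f_\mu\le f+\bar\Lambda\mu\sqrt r$. While $\mathcal D\le D^2$, the mean flow therefore obeys
\[
\dot{\mathcal D}=-\ip{w-w^\star}{\nabla f_\mu(w)+\Sigma^{-1}\zeta(w)}
\le-(f(w)-f^\star)+\bar\Lambda\mu\sqrt r+4D\bar\zeta .
\]
As long as $f(w)-f^\star$ exceeds the claimed bound, $\mathcal D$ decreases at rate at least $D\bar\zeta$. The flow thus attains the bound at some time $t\le D/\bar\zeta$. By Lemma~\ref{lem:track}, $\Ex f(w^j)\to f(w(t))$ for $j=\lfloor t/(\eta E)\rfloor$ as $\eta\to0$.
\end{proof}

\subsection{Arbitrary Pools}

The update~\eqref{eq:step} commutes with invertible linear changes of coordinates. After restricting a deterministic pool to its span, we may therefore assume $\Sigma=I_r$. The largest tangential force that one kink can produce is then
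\[
\Gamma=\sup_{\|a\|=1,\ \sigma>0}\Bigl\|(I-aa^\top)\frac1K\sum_k\clip_\sigma(\ip a{z_k})\,z_k\Bigr\|,
\]
and $\Gamma\le1$ by~\eqref{eq:cs}.

\begin{theorem}[No finite pool is safe]\label{thm:pools}
Let $r\ge2$, and let $z_1,\dots,z_K$ be any vectors with $\Sigma=I_r$.
\begin{enumerate}[label=(\roman*)]
\item We have $\Gamma>0$. For each integer $t\ge1$ there is $c_t>0$ such that $\Gamma\ge c_t\sqrt{r/K}$ whenever the $z_k$ have equal norms, $K\le r^t$ and $r\ge2\,(2t+1)!!$.
\item For each $D>0$ there are a convex, piecewise-linear, $3$-Lipschitz loss $f\ge0=f(0)$ and a point $w^0$ with $\|w^0\|=D$ for which the following holds. For every sufficiently small $\mu$, with probability tending to $1$ as $\eta\to0$, \textsc{FedZOO-S} satisfies
\[
f(w^j)\ge\frac{\Gamma D}8+\frac{\Gamma^2}{32}\,\eta Ej\qquad\text{for all }j\ge0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:pools}]
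Suppose $a$ is orthogonal to no nonzero $z_k$. For small $\sigma$, the average in the definition of $\Gamma$ is $\sigma$ times $\frac1K\sum_k\sgn(\ip a{z_k})z_k$. This vector is locally constant in $a$, and it is nonzero because its inner product with $a$ is positive. Since $r\ge2$, it cannot be parallel to every nearby $a$. Hence $\Gamma>0$.

Now assume equal norms, so that the $e_k=z_k/\sqrt r$ are unit vectors. Let $\hub$ be the function with $\hub(0)=0$ and $\hub'=\clip_1$. Its orthonormal Hermite coefficients $\alpha_l$ vanish for odd $l$. Infinitely many are nonzero, since $\hub$ is not a polynomial. For $u\sim\mathcal N(0,I_r)$ and an independent uniform unit vector $e$, put
\[
\mathcal H(u)=\frac1K\sum_k\hub\ip u{e_k},\qquad
\bar{\mathcal H}(u)=\Ex_e\hub\ip ue,\qquad
\pi_l=\Ex\ip e{e_1}^l .
\]
The number $\bar{\mathcal H}(u)$ is the mean of $\mathcal H$ over the sphere of radius $\|u\|$. For unit vectors $e',e''$ we have $\Ex[\hub\ip u{e'}\hub\ip u{e''}]=\sum_l\alpha_l^2\ip{e'}{e''}^l$. Therefore
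\[
\Ex(\mathcal H-\bar{\mathcal H})^2=\sum_{l\text{ even}}\alpha_l^2\Bigl(\frac1{K^2}\sum_{k,k'}\ip{e_k}{e_{k'}}^l-\pi_l\Bigr).
\]
Each bracket equals $\|\frac1K\sum_ke_k^{\otimes l}-\Ex e^{\otimes l}\|^2$ and is thus nonnegative. Keeping only the terms $k=k'$ shows that it is also at least $1/K-\pi_l$. For even $l\ge2t+2$ we have $\pi_l\le\pi_{2t+2}\le(2t+1)!!/r^{t+1}\le1/(2K)$. The sum is thus at least $\frac1{2K}\sum_{l\ge2t+2}\alpha_l^2$.

On the other hand, with $a=u/\|u\|$ and $\sigma=\sqrt r/\|u\|$,
\[
\nabla\mathcal H(u)=\frac{\|u\|}r\cdot\frac1K\sum_k\clip_\sigma(\ip a{z_k})\,z_k .
\]
Its tangential part has norm at most $\Gamma\|u\|/r$. The Poincar\'e inequality on the sphere of radius $\|u\|$ has constant $\|u\|^2/(r-1)$, so
\[
\Ex(\mathcal H-\bar{\mathcal H})^2\le\frac{\Gamma^2\,\Ex\|u\|^4}{r^2(r-1)}\le\frac{4\Gamma^2}r .
\]
Comparing the two bounds proves (i).

For (ii), choose $(a,\sigma_*)$ at which the norm defining $\Gamma$ is at least $0.8\,\Gamma$. Use orthonormal coordinates $(s,x)$ with $s=\ip aw$. Isotropy gives $\frac1K\sum_ky_k^2=1$ and $\sum_ky_k\xi_k=0$. Thus $T$ does not depend on $p$, is odd, satisfies $\|T\|\le\Gamma$, and vanishes for $\sigma\ge\max_k|y_k|$. It follows that $\sigma_*<\max_k|y_k|$. Consequently $p=\frac1K\sum_ky_k\clip_{\sigma_*}(y_k)$ lies in $(0,1)$, and for this $p$ the function $N$ increases strictly through zero at $\sigma_*$. By continuity, Lemma~\ref{lem:kink} applies with $v=-T(\sigma_*)/\|T(\sigma_*)\|$, $\theta=\Gamma/4$, $B=4$ and small $\kappa,\nu$. Take
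\[
f=|s|-ps+\theta\max\{\ip vx,0\},\qquad w^0=(0,Dv).
\]

First run the algorithm on $\tilde f=|s|-ps+\theta\ip vx$, for which $V=(N,T+\theta v)$. For small $\mu$ we have $\Phi_\mu(w^0)\ge3D/4$. For small $\eta$, Lemmas~\ref{lem:concave} and~\ref{lem:kink} give $\Phi_\mu(w^j)\ge3D/4+\eta Ej\theta+\mathcal M_j$, where the martingale $\mathcal M_j$ has increments $O(\eta)$. By Azuma's inequality, for some $c'>0$ independent of $\eta$,
\[
\Pb\bigl(\mathcal M_j\le-D/4-\eta Ej\theta/2\text{ for some }j\bigr)\le\sum_{j\ge1}e^{-c'/\eta-c'j}\longrightarrow0 .
\]
Outside this event, $\ip v{x^j}\ge D/2+\eta Ej\theta/2$ for all $j$. If $\mu\max_k\|z_k\|<D/4$ and $\eta$ is small, every query point then has $\ip vx>0$. The runs on $f$ and $\tilde f$ coincide, and $f\ge\theta\ip vx$ gives the claim.
\end{proof}

\subsection{Arbitrary Dynamics on Strongly Convex Losses}

We use the following case of Fenichel's theorem~\cite{fenichel}. Consider a smooth system $\mu\dot\sigma=F_1(\sigma,x,\mu)$, $\dot x=F_2(\sigma,x,\mu)$. Suppose that, for $x$ in a neighborhood of a closed ball, $F_1(\sigma_0(x),x,0)=0$ for a smooth $\sigma_0$, and that all eigenvalues of $\partial_\sigma F_1$ at these points have negative real part. Then for small $\mu>0$ there is a locally invariant, exponentially attracting graph $\sigma=\sigma_\mu(x)$ over the ball, and $\sigma_\mu\to\sigma_0$ in $C^1$.

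\begin{theorem}[Every vector field occurs]\label{thm:universal}
Let $r=2n$ and $K\ge C_0r$, and write $w=(s,x)\in\R^n\times\R^n$. With probability at least $0.9$, the Gaussian pool has the following property. For every smooth vector field $X$ on $\R^n$ and every closed ball $\mathcal B\subset\R^n$, there is a loss
\[
f(s,x)=\lambda\|s\|_1+Q(s,x),\qquad\lambda>0,\quad Q\text{ smooth and strongly convex},
\]
such that, for all small $\mu$, the mean flow has a locally invariant, exponentially attracting manifold that is a graph over $\mathcal B$. On this manifold $\dot x=X_\mu(x)$, and $X_\mu\to X$ in $C^1(\mathcal B)$ as $\mu\to0$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Let $Y$ and $\Xi$ be the two blocks of $Z$, and put $S_s=Y\sgn(Y)^\top/K$ and $S_x=\Xi\sgn(Y)^\top/K$. We have $\Ex S_s=\sqrt{2/\pi}\,I$. By (G3) and a union bound over pairs from a $\frac14$-net of the sphere, $\|S_s-\Ex S_s\|\le\frac12$ with probability $0.9$. On this event, all eigenvalues of $S_s$ have positive real part. Using the blocks of $\Sigma$, define
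\[
\Theta=\Sigma_{xs}-S_xS_s^{-1}\Sigma_{ss},\qquad
\Theta'=\Sigma_{xx}-S_xS_s^{-1}\Sigma_{sx}.
\]
Then $\Theta=\Xi J/K$ with $J=Y^\top-\sgn(Y)^\top S_s^{-1}\Sigma_{ss}$. Given $\sgn(Y)$, the matrix $Y$ has a density, and the range of $\sgn(Y)^\top$ has codimension at least $n$. The projection of $Y^\top$ onto the orthogonal complement of this range thus has rank $n$ almost surely, and hence so does $J$. Since $\Xi$ is independent of $J$, the matrix $\Theta$ is almost surely invertible.

Choose a smooth, compactly supported $\varphi:\R^n\to\R^n$ with $\varphi(x)=-\Theta^{-1}(X(x)+\Theta'x)$ near $\mathcal B$. Set
\[
Q(s,x)=\sum_{l=1}^n\tau\tanh(s_l/\tau)\,\varphi_l(x)+\frac12\|x\|^2+\frac\kappa2\|s\|^2 .
\]
For small $\tau$, the $xx$ block of the Hessian is at least $\frac12I$ everywhere. The other blocks of the Hessian of the sum are bounded, so $Q$ is strongly convex for large $\kappa$. Moreover, $\nabla Q(0,x)=(\varphi(x),x)$.

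Put $\sigma=s/\mu$. In the region $\|\sigma\|_\infty<\min_{l,k}|Y_{lk}|$, the central difference of $\|s\|_1$ along $z_k$ is exactly $\sum_l\sgn(Y_{lk})\sigma_l$. Also $g_Q(w,z)=\frac12\int_{-1}^1\ip{\nabla Q(w+t\mu z)}z\,dt$ is smooth in $(\sigma,x,\mu)$, including at $\mu=0$. In this region the mean flow is therefore the smooth system
\begin{align*}
\mu\dot\sigma&=-\lambda S_s\sigma-\Sigma_{ss}\varphi(x)-\Sigma_{sx}x+O(\mu),\\
\dot x&=-\lambda S_x\sigma-\Sigma_{xs}\varphi(x)-\Sigma_{xx}x+O(\mu).
\end{align*}
At $\mu=0$, the first right side vanishes at $\sigma_0(x)=-(\lambda S_s)^{-1}(\Sigma_{ss}\varphi(x)+\Sigma_{sx}x)$. For large $\lambda$, this point lies in the region for all $x$ near $\mathcal B$. Substituting it into the second right side gives $-\Theta\varphi(x)-\Theta'x=X(x)$. The eigenvalues of $-\lambda S_s$ have negative real part, so Fenichel's theorem completes the proof.
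\end{proof}

Hyperbolic sinks, limit cycles and strange attractors persist under $C^1$ perturbations. All of them therefore occur in the mean flow of a strongly convex loss, at a size that does not shrink with $\mu$.

\subsection{Convergence and Exact Unlearning with Jitter}

\begin{lemma}[The jittered coefficient is unbiased]\label{lem:jitter}
Let $\ell$ be Lipschitz or smooth, and let $\ell_\mu(w)=\Ex\,\ell(w+\mu u)$ for $u\sim\mathcal N(0,I_d)$. For every $w$ and every $z\ne0$, the coefficient~\eqref{eq:jitter} satisfies
\[
\Ex\tilde g=\ip z{\nabla\ell_\mu(w)},\qquad
\Ex\tilde g^2\le\Ex\ip z{\nabla\ell(w+\mu u)}^2 .
\]
In particular, the jittered learner has $V=\Sigma\nabla f_\mu$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:jitter}]
Let $U$ be uniform on $[-1,1]$ and independent of the jitter. A coordinate of a uniform point on the unit sphere of $\R^3$ is uniform on $[-1,1]$, so $\chi U\sim\mathcal N(0,1)$. Hence $W=\tilde w+\mu\chi U\hat z$ has law $\mathcal N(w,\mu^2I_d)$, and $\ell$ is almost surely differentiable at $W$. The fundamental theorem of calculus gives $\tilde g=\Ex_U\ip z{\nabla\ell(W)}$ almost surely. Taking expectations gives the first claim, and Jensen's inequality gives the second.
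\end{proof}

\begin{theorem}[$O(r)$ seeds suffice with jitter]\label{thm:repair}
Suppose that the sample losses are convex, are $G$-Lipschitz and have $r$ variables, and let $K\ge C_0r$. With probability at least $0.999$ over the pool, the jittered version of \textsc{FedZOO-S} satisfies, for all $\eta,\mu,R,m,E,b,q$,
\[
\frac1R\sum_{j=1}^R\Ex[f(w^{j-1})\mid Z]-f^\star\le\frac{D^2}{\eta ER}+\eta G^2(K+E)+G\mu\sqrt r .
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:repair}]
Both formulas of Lemma~\ref{lem:jitter} involve only the projection of $z$ onto $\R^r$, so we work there. Assume $\frac12I\preceq\Sigma\preceq2I$, and let $\mathcal D$ be as in the proof of Theorem~\ref{thm:upper}. Since $z_kz_k^\top\preceq K\Sigma$, we have $z_k^\top\Sigma^{-1}z_k\le K$. For a uniformly random seed, Lemma~\ref{lem:jitter} gives $\Ex\tilde g^2\le\|\Sigma\|G^2\le2G^2$. By Jensen's inequality over the $bq$ pairs and convexity of $f^{(i)}_\mu$, a local step of client $i$ satisfies
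\[
\Ex\mathcal D(w^+)\le\mathcal D(w)-\eta\bigl(f^{(i)}_\mu(w)-f^{(i)}_\mu(w^\star)\bigr)+\eta^2KG^2 .
\]
The conditional mean of a step has norm at most $2\eta G$. Given $w^{j-1}$, the local model $w$ after $t$ steps thus satisfies
\[
\Ex f^{(i)}_\mu(w)\ge f^{(i)}_\mu(\Ex w)\ge f^{(i)}_\mu(w^{j-1})-2\eta tG^2 .
\]
Sum over $t=0,\dots,E-1$, use convexity of $\mathcal D$ for the server average, and average over the sampled clients. This gives
\[
\Ex\mathcal D(w^j)\le\Ex\mathcal D(w^{j-1})-\eta E\,\Ex\bigl[f_\mu(w^{j-1})-f_\mu(w^\star)\bigr]+\eta^2EG^2(K+E).
\]
Now sum over $j$, and use $\mathcal D(w^0)\le D^2$ and $f\le f_\mu\le f+G\mu\sqrt r$.
\end{proof}

Yin et al.~\cite[Theorems 1--4]{yin} bound the total variation stability of both learners. They also prove that, after a non-adaptive deletion, the model and saved state have the same joint law as a run on the retained data.

\begin{proposition}[Unlearning is preserved]\label{prop:unlearn}
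These stability bounds and exactness guarantees hold unchanged for the jittered procedures of Section~\ref{sec:method}, with the jitters included in the saved state.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:unlearn}]
Condition on the pool and on all jitters. At each local step, a coefficient is then a deterministic function of the current model, the sample and the seed. It is the same function for the original and the retained dataset. This is the only property of the coefficient that the mini-batch couplings of~\cite{yin} use. For \textsc{FedZOO-NS}, their proofs also use that the coefficients are clipped before independent Gaussian noise is added, and this step is unchanged. The proofs therefore apply conditionally. The pool and the jitters are independent of the data, so averaging over them gives the claim.
\end{proof}

\end{document}
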